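\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round]{natbib}
\usepackage[letterpaper, margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\bFDR}{\textnormal{bFDR}}

\title{A short proof of boundary FDR control\\ for the two-stage Support Line procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) of a multiple testing procedure is the chance that its least significant rejection is a true null. \citet{mostow2026adaptive} showed that their two-stage Support Line procedure, run at level $q$, has bFDR at most $q/(1-q)$ when the $p$-values are independent and the nulls are uniform. We give a short, self-contained proof of this theorem. Whenever a $p$-value is the last rejection of the two-stage procedure, it is also the last rejection of a one-stage procedure whose slope is determined by the other $p$-values. This follows by squeezing the one-stage threshold between the thresholds of the two stages, and it replaces the interval computations of the original proof. The argument yields the bound $q+q^2+\dots+q^{m_0}$ when there are $m_0$ true nulls, and an example shows that for $q\le 1/2$ no smaller bound holds for every number of tests.
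\end{abstract}

\section{Introduction}

A list of discoveries can be reliable on average and still end with several poor bets. The false discovery rate (FDR, \citealp{benjamini1995controlling}) measures the average. The boundary false discovery rate (bFDR, \citealp{soloff2024edge,xiang2026frequentist}) looks at the end of the list, and asks how often the rejection with the largest $p$-value is a mistake. For independent $p$-values with uniform nulls, the Support Line (SL) procedure of \citet{soloff2024edge} at level $q$ has bFDR equal to $qm_0/m$, where $m_0$ of the $m$ null hypotheses are true.

To recover the factor $m_0/m$, \citet{mostow2026adaptive} run SL twice, using the number of hypotheses that survive the first run as an estimate of $m_0$. Their main theorem bounds the bFDR of this two-stage procedure (TSSL) by $q/(1-q)$. The proof splits the error event according to whether the second stage adds rejections. For each stage and each possible rank of a null $p$-value, it computes an interval of values that put this $p$-value on the boundary. It then compares the two families of intervals in two cases, evaluates a telescoping sum, and finishes with a stochastic ordering and an inverse binomial moment. We know of no other proof.

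In this paper, we prove the theorem without locating any of these intervals. For each $p$-value $p_i$ there is a slope $s_i$, computed from the other $p$-values, that lies between the slopes of the two stages. Suppose $p_i$ is the last rejection of TSSL. If the first stage rejected it, then both stages stop at $p_i$, and so does SL at every slope in between. If the first stage did not reject it, then $s_i$ equals the second-stage slope. Either way, $p_i$ is the last rejection of SL at slope $s_i$. For a null $p$-value this event has conditional probability at most $s_i$, and a one-line sum over the nulls completes the proof (Section~\ref{sec:proofs}). Every ingredient is proved below, including the bound for a fixed slope.

\section{Background}
\label{sec:background}

\subsection{Boundary FDR and the SL threshold}
\label{sec:threshold}

Consider hypotheses $H_1,\dots,H_m$ with $p$-values $p_1,\dots,p_m\in[0,1]$. We write $\nulls$ for the indices of the true nulls, $m_0\coloneqq|\nulls|$, and $p_{-i}\coloneqq(p_j)_{j\ne i}$. The order statistics are $p_{(1)}\le\dots\le p_{(m)}$, with $p_{(0)}\coloneqq0$, and $H_{(k)}$ is the hypothesis attached to $p_{(k)}$. If the rejection set $\mathcal{R}$ consists of the $R$ smallest $p$-values, then
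\[
\bFDR(\mathcal{R})\coloneqq\P\big(R>0,\ H_{(R)}\text{ is true}\big).
\]

SL at \emph{slope} $s>0$ takes $R$ to be the maximizer of $sk-p_{(k)}$ over $k=0,\dots,m$, so that level $q$ corresponds to slope $q/m$. As in \citet{soloff2024edge}, ties go to the largest maximizer. We work with the equivalent threshold form of the procedure. Let $N(t)\coloneqq\#\{j:p_j\le t\}$ and
\begin{align}
\label{eq:tau}
\tau(s)\coloneqq\text{the largest maximizer of }\ sN(t)-t\ \text{ over }t\in[0,1].
\end{align}
Then $\tau(s)=p_{(R)}$ and $R=N(\tau(s))$. Indeed, $p_{(N(t))}\le t$ and $N(p_{(k)})\ge k$, so the two problems have the same maximum, and the maps $t\mapsto N(t)$ and $k\mapsto p_{(k)}$ match up their maximizers in order.

We need one fact about maximizers:
\begin{equation}
\label{eq:monotone}
\text{\emph{adding a non-decreasing function cannot decrease the largest maximizer.}}
\end{equation}
To see this, let $\sigma$ maximize $g$ and let $h$ be non-decreasing. Any $t<\sigma$ has $(g+h)(t)\le(g+h)(\sigma)$, so it is not the largest maximizer of $g+h$. Since $N$ is non-decreasing, \eqref{eq:monotone} shows in particular that $\tau(s)$ is non-decreasing in $s$.

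\subsection{Earlier arguments for adaptive procedures}

\citet{benjamini2006adaptive} introduced the two-stage Benjamini--Hochberg procedure on which TSSL is modeled, and analyzed it by conditioning on all but one null $p$-value. \citet{mostow2026adaptive} carried this approach over to the bFDR. Our slope $s_i$ is their quantity $q/(m-R_1(1))$, and the conditional bound that we obtain is the one they arrive at. They also observed that the first stage is unaffected when an unrejected $p$-value is moved to $1$. What we add is the squeeze, which treats a $p$-value rejected in the first stage with the same slope $s_i$.

\citet[Lemma 2]{soloff2024edge} proved the bound for a fixed slope by differentiating the optimal value of the SL objective. We reprove it in Lemma~\ref{lem:fixed} by comparing two points, in the spirit of the ballot theorems of \citet{takacs1967combinatorial}. Fact \eqref{eq:monotone} is the simplest case of monotone comparative statics \citep{topkis1978minimizing}. Our final summation is a familiar leave-one-out device for Storey-type estimators; see \citet{ignatiadis2026tiny} for a treatment of such bounds through compound e-values.

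Two recent papers justify other data-dependent SL slopes by related means. \citet{mostow2026minimally} contain the error event of their minimally adaptive procedure in that of SL at the deterministic slope $q/(m-1)$. \citet{ramdas2026anchored} uses a leave-one-out identity for the adaptive level of an anchored SL procedure.

\section{The two-stage procedure}
\label{sec:main}

Fix $q\in(0,1)$. In the notation \eqref{eq:tau}, TSSL consists of the following steps.
\begin{enumerate}
\item Compute $\tau_1\coloneqq\tau(q/m)$ and $R_1\coloneqq N(\tau_1)$.
\item Compute $\tau_2\coloneqq\tau(\hat s)$, where
\[
\hat s\coloneqq\frac{q}{(m-R_1)\vee1},
\]
and reject the hypotheses in $\mathcal{R}_2\coloneqq\{i:p_i\le\tau_2\}$.
\end{enumerate}
\citet{mostow2026adaptive} stop after the first step when $R_1\in\{0,m\}$, which gives the same rejections. If $R_1=0$ then $\hat s=q/m$, and if $R_1=m$ then $\tau_2\ge\tau_1\ge p_{(m)}$. The result below contains their Theorem 3.1, and its proof is given in Section~\ref{sec:proofs}.

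\begin{thm}
\label{thm:main}
If each null $p$-value $p_i$ is $\textnormal{Uniform}(0,1)$ and independent of $p_{-i}$, then
\[
\bFDR(\mathcal{R}_2)\le\frac{q(1-q^{m_0})}{1-q}\le\frac{q}{1-q}.
\]
\end{thm}

\begin{remark}
The non-null $p$-values may have atoms and may depend on one another. Running both stages at level $q/(1+q)$ gives $\bFDR\le q$.
\end{remark}

Our second result, which plays no part in the proof of the theorem, shows that the short argument gives nothing away in the constant.

\begin{proposition}
\label{prop:sharp}
Fix $q\le1/2$ and $m_0\ge1$. The supremum of $\bFDR(\mathcal{R}_2)$ over all $m\ge m_0$ and all independent $p$-values with $m_0$ uniform nulls is $q(1-q^{m_0})/(1-q)$.
\end{proposition}

\section{A small illustration}
\label{sec:example}

Take $m=3$ and $q\le1/2$, fix $p_1=0$ and $p_2=3q/4$, and let $p_3=x$ vary. Up to endpoints, SL at slope $s$ stops at $x$ when
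\[
x<\min\{s,\ 3q/4-s\}\qquad\text{or}\qquad 3q/4<x<\min\{2s,\ 3q/4+s\}.
\]
The second-stage slope is $\hat s=q$ for $x<q/3$ and $\hat s=q/2$ for $x>q/3$, and the slope computed without $p_3$ is $s_3=q/2$. This gives the following sets.
\begin{center}
\begin{tabular}{llc}
\hline
\textbf{Procedure} & \textbf{Values of $x$ on the boundary} & \textbf{Length}\\
\hline
SL at slope $q/3$ (first stage) & $(0,q/3)$ & $q/3$\\
SL at slope $s_3=q/2$ & $(0,q/4)\cup(3q/4,q)$ & $q/2$\\
TSSL & $(3q/4,q)$ & $q/4$\\
\hline
\end{tabular}
\end{center}
The third set lies inside the second, which is the inclusion that we prove in general.

The first set does not lie inside the second, and this makes it delicate to account for the two stages separately. Here $p_3$ is the last rejection, and is newly rejected in the second stage, with probability $q/4$. An intermediate display in the proof of \citet{mostow2026adaptive} bounds this probability by the difference of the first two lengths, which is only $q/6$. Their bound on the total probability is nevertheless correct, and the inclusion yields it with no subtraction.

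\section{Discussion}

The reduction to one stage uses two properties of the slope $s_i$: it lies between the slopes of the two stages, and it equals the second of them when the first stage does not reject $H_i$. We close with two comments on the scope of the argument.

\paragraph{Other second-stage slopes.}
Both properties persist if $\hat s=\psi(R_1)$ for a non-decreasing function $\psi\ge q/m$ and $s_i=\psi(r_i)$, with $r_i$ the leave-one-out count defined in Section~\ref{sec:proofs}. The first two steps of the proof then give $\bFDR\le\sum_{i\in\nulls}\E[\psi(r_i)]$.

\paragraph{Ties.}
The theorem also holds if ties go to the smallest maximizer throughout. Fact \eqref{eq:monotone} remains true for smallest maximizers, and the only change is to remove the finitely many points $p_j$, $j\ne i$, from the set $B$ in Lemma~\ref{lem:fixed}. The first comparison in that lemma then stays strict, because a positive maximizer in \eqref{eq:tau} must be one of the $p$-values.

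\section{Proofs}
\label{sec:proofs}

\noindent\textbf{Theorem \ref{thm:main}.}
If each null $p$-value $p_i$ is $\text{Uniform}(0,1)$ and independent of $p_{-i}$, then $\bFDR(\mathcal{R}_2)\le q(1-q^{m_0})/(1-q)$.

\begin{proof}
Fix $i\in\nulls$ and run the first stage without $p_i$. That is, let $n(t)\coloneqq\#\{j\ne i:p_j\le t\}$, let $\sigma$ be the largest maximizer of $\frac qm n(t)-t$ on $[0,1]$, and put
\[
r_i\coloneqq n(\sigma)\le m-1,\qquad s_i\coloneqq\frac{q}{m-r_i}.
\]
The slope $s_i$ is a function of $p_{-i}$.

\medskip\noindent\textbf{Step 1: compare the slopes.}
Putting $p_i$ back adds the non-decreasing function $\frac qm1\{p_i\le t\}$ to the objective. So $\sigma\le\tau_1$ by \eqref{eq:monotone}, and $r_i\le R_1$. If $p_i>\tau_1$, the two objectives agree on $[0,\tau_1]$, which contains the largest maximizer of each, so $\sigma=\tau_1$ and $r_i=R_1$. Hence
\begin{align}
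\label{eq:slopes}
q/m\le s_i\le\hat s,\qquad\text{and}\qquad s_i=\hat s\ \text{ if }\ p_i>\tau_1.
\end{align}

\noindent\textbf{Step 2: squeeze the threshold.}
Since $\tau$ is non-decreasing, \eqref{eq:slopes} gives
\[
\tau_1\le\tau(s_i)\le\tau_2.
\]
Suppose $\tau_2=p_i$. Either $\tau_1=p_i$, and the outer terms coincide, or $\tau_1<p_i$, and $s_i=\hat s$. In both cases $\tau(s_i)=p_i$. Applying Lemma~\ref{lem:fixed} conditionally on $p_{-i}$, we obtain
\[
\P(\tau_2=p_i)\le\P\big(\tau(s_i)=p_i\big)\le\E[s_i].
\]
A false last rejection requires $\tau_2=p_i$ for some $i\in\nulls$, so $\bFDR(\mathcal{R}_2)\le\sum_{i\in\nulls}\E[s_i]$.

\medskip\noindent\textbf{Step 3: sum over the nulls.}
The first-stage objective is non-negative at $t=0$ and negative for $t>q$, so $\tau_1\le q$. Therefore $s_i=\hat s$ whenever $p_i>q$, and $W\coloneqq\#\{i\in\nulls:p_i>q\}$ is at most $m-R_1$. As $s_i$ is independent of $p_i$,
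\[
(1-q)\sum_{i\in\nulls}\E[s_i]
=\sum_{i\in\nulls}\E\big[s_i1\{p_i>q\}\big]
=\E[\hat sW]
\le q\,\P(W>0)
=q(1-q^{m_0}).\qedhere
\]
\end{proof}

\subsection{Technical lemma}

\begin{lemma}[cf.\ Lemma 2 in \citealp{soloff2024edge}]
\label{lem:fixed}
If $s>0$ and $p_{-i}$ are fixed and $p_i\sim\textnormal{Uniform}(0,1)$, then $\P(\tau(s)=p_i)\le s$.
\end{lemma}

\begin{proof}
Let $B$ be the set of $x\in[0,1]$ such that $\tau(s)=x$ when $p_i=x$. It is a finite union of intervals, being defined by finitely many piecewise linear inequalities. With $n$ as above and $\varphi(t)\coloneqq t-sn(t)$, the objective in \eqref{eq:tau} is $s1\{p_i\le t\}-\varphi(t)$.

Take $x<y$ in $B$. When $p_i=x$, the objective is strictly larger at $x$ than at $y$. When $p_i=y$, it is at least as large at $y$ as at $x$. These two comparisons read
\[
0<\varphi(y)-\varphi(x)\le s.
\]
So $\varphi$ maps $B$ one-to-one into an interval of length $s$. On each of the finitely many intervals where $n$ is constant, $\varphi$ is a translation. Hence $B$ has the same Lebesgue measure as $\varphi(B)$, which is at most $s$.
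\end{proof}

\subsection{Sharpness of the bound}

We use the identity of \citet{simes1986improved}: if $U_1,\dots,U_K$ are independent uniforms, $K\ge1$ and $0\le\alpha\le1$, then $\P(U_{(k)}\le\alpha k/K\text{ for some }k)=\alpha$. \citet{li2026sharp} similarly combine this identity with a cluster of non-nulls to find worst cases for one-stage SL.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, fix $t\in(0,q)$, set all $m-m_0$ non-null $p$-values equal to $t$, and let $V_{(1)}\le\dots\le V_{(K)}$ be the null $p$-values above $t$. Once $q(m-m_0)/m>t$, the first-stage objective is larger at $t$ than at any smaller point, so $\tau_2\ge\tau_1\ge t$.

With probability tending to one as $m\to\infty$, no null lies in $[t,\,t+qm_0/m]$. On this event $\tau_1=t$, since the nulls contribute at most $qm_0/m$ to the first-stage objective, and thus $m-R_1=K$. The last rejection of TSSL is then a null exactly when $K\ge1$ and $V_{(k)}-t\le qk/K$ for some $k$.

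Given $K\ge1$, the variables $(V_{(k)}-t)/(1-t)$ are the order statistics of $K$ independent uniforms. Simes' identity with $\alpha=q/(1-t)\le1$ therefore gives
\[
\lim_{m\to\infty}\bFDR(\mathcal{R}_2)=\frac{q}{1-t}\,\P(K\ge1)=\frac{q(1-t^{m_0})}{1-t}.
\]
Letting $t\uparrow q$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{benjamini1995controlling}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing, \emph{Journal of the Royal Statistical Society: Series B} \textbf{57}(1): 289--300.

\bibitem[Benjamini et~al.(2006)]{benjamini2006adaptive}
Benjamini, Y., Krieger, A.~M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate, \emph{Biometrika} \textbf{93}(3): 491--507.

\bibitem[Ignatiadis et~al.(2026)]{ignatiadis2026tiny}
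Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values, arXiv:2603.21424.

\bibitem[Li et~al.(2026)]{li2026sharp}
Li, C., Zhen, Z. and Deng, M.-Y. (2026). A sharp crossing inequality for ordered $p$-values and the boundary FDR of the support line, arXiv:2612.40193.

\bibitem[Mostow et~al.(2026)]{mostow2026minimally}
Mostow, S., Ignatiadis, N. and Xiang, D. (2026). A minimally adaptive Support Line procedure, arXiv:2611.37773.

\bibitem[Mostow and Xiang(2026)]{mostow2026adaptive}
Mostow, S. and Xiang, D. (2026). Adaptive procedures for boundary FDR control, arXiv:2603.26955.

\bibitem[Ramdas(2026)]{ramdas2026anchored}
Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures, arXiv:2610.11279.

\bibitem[Simes(1986)]{simes1986improved}
Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of significance, \emph{Biometrika} \textbf{73}(3): 751--754.

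\bibitem[Soloff et~al.(2024)]{soloff2024edge}
Soloff, J.~A., Xiang, D. and Fithian, W. (2024). The edge of discovery: Controlling the local false discovery rate at the margin, \emph{The Annals of Statistics} \textbf{52}(2): 580--601.

\bibitem[Tak\'acs(1967)]{takacs1967combinatorial}
Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}, Wiley, New York.

\bibitem[Topkis(1978)]{topkis1978minimizing}
Topkis, D.~M. (1978). Minimizing a submodular function on a lattice, \emph{Operations Research} \textbf{26}(2): 305--321.

\bibitem[Xiang et~al.(2026)]{xiang2026frequentist}
Xiang, D., Soloff, J.~A. and Fithian, W. (2026). A frequentist local false discovery rate, \emph{Biometrika} \textbf{113}(1): asaf083.

\end{thebibliography}

\end{document}
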